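\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}

\title[A short proof for piecewise linear shallow networks]{A short proof that piecewise linear infinite width shallow ReLU networks have finite width}
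\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
McCarty proved a conjecture of Ongie et al.: if a continuous piecewise linear function is given by a shallow ReLU network of infinite width and finite cost, then it is given by one of finite width.
We prove this in about a page.
Delete the finitely many neurons whose hyperplanes bound the pieces of the function.
By Tonelli's theorem and dominated convergence, the remaining network has no corner along almost any line, so it is affine.
We also recover McCarty's results on functions with countably many pieces.
\end{abstract}

\maketitle

\section{Introduction}
A shallow ReLU network of finite width on $\R^{n+1}$, $n\geq 0$, is a function
\begin{equation}\label{finite}
    f(\bx)=c_0+\sum_{i=1}^k c_i\,\sigma(\ba_i\cdot\bx-b_i),
\end{equation}
where $\sigma(t)=\max\{0,t\}$, each $\ba_i$ lies on the unit sphere $\Sph^n$, and the $b_i,c_i$ are real.
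In a network of infinite width and finite cost, a finite signed Borel measure $\mu$ on $\Sph^n\times\R$ takes the place of the coefficients.
With the normalization of Ongie et al.\ \cite{Ongie}, such a network is $f_\mu+c_0$, where
\begin{equation}\label{infinite}
    f_\mu(\bx)\coloneqq\int_{\Sph^n\times\R}\big(\sigma(\ba\cdot\bx-b)-\sigma(-b)\big)\dif\mu(\ba,b).
\end{equation}

The creases of these functions are known to be rigid.
E and Wojtowytsch \cite{EW} showed that the singular set of a Barron function lies in countably many proper affine subspaces.
In the plane, Rezaei and Wojtowytsch \cite[Theorem 2]{RW} showed that creases run along entire lines, under assumptions on the distributional Hessian.
Convex geometry has an older result of the same kind: a polytope that is a generalized zonoid is a zonotope \cite[Section 3.5]{Schneider}.
After finding that many piecewise linear functions have infinite cost, Ongie et al.\ proposed the following.

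\begin{conjecture}[Ongie et al., \cite{Ongie}]
Among continuous piecewise linear functions, those of finite cost are exactly the finite width shallow networks.
\end{conjecture}

\noindent A finite width network has finite cost, as one sees by taking $\mu$ to be a finite sum of point masses.
McCarty proved the converse, and our purpose is to give a simpler proof.

\begin{theorem*}[McCarty, \cite{McCarty}]
Suppose $f=f_\mu+c_0$, where $\mu$ is a finite signed Borel measure on $\Sph^n\times\R$ and $c_0\in\R$.
If $f$ is finitely piecewise linear, then $f$ can be written in the form \eqref{finite}.
\end{theorem*}

The proof in \cite{McCarty} moves $\mu$ to a half sphere and shows that its atomless part vanishes.
It uses an uncountable algebraically independent set, a theorem of Halmos on intersections of sets of positive measure, a Cram\'er--Wold argument, and induction on the dimension.
A further argument handles the atoms.

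We keep one of McCarty's ideas: restrict $f$ to lines that cross the boundaries of the pieces only at points where the hyperplanes through the point carry no mass.
The link between this condition and differentiability also underlies \cite{EW}.
Two changes shorten the proof.
First, Tonelli's theorem shows that almost every line is suitable, so nothing has to be constructed.
Second, we remove only the atoms belonging to the boundary hyperplanes, and we show that the remaining \emph{function} is linear without determining the remaining measure.
The theorem then needs none of the tools listed above.

The whole argument consists of Lemma~\ref{crossing}, Theorem~\ref{linear}, and Corollary~\ref{main}.
Section~\ref{countableSection}, which is not needed for it, derives McCarty's results on countably many pieces.

\subsection{Notation}
We write $\M(W)$ for the finite signed Borel measures on $W$, and $|\mu|$ for the total variation measure of $\mu$.
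In $\R^{n+1}$, ``almost every'' refers to Lebesgue measure $\lambda$.

For $(\ba,b)\in\Sph^n\times\R$, put $\h_{\ba,b}\coloneqq\{\bx\in\R^{n+1}\mid\ba\cdot\bx=b\}$.
Each hyperplane has exactly two such parameters, $\pm(\ba,b)$.
A vector $\bv$ is \emph{transverse} to $\h_{\ba,b}$ if $\ba\cdot\bv\neq0$.

The two-sided derivative of $t\mapsto f(\bp+t\bv)$ at $t=0$ is written $D_{\bv}f(\bp)$.

\section{Preliminaries}
Our notion of piecewise linearity is that of \cite{McCarty}.

\begin{definition}
A continuous function $f:\R^{n+1}\to\R$ is \textbf{finitely (countably) piecewise linear} if $\R^{n+1}$ is a finite (countable) union of convex polyhedra on each of which $f$ is affine.
Here a convex polyhedron is an intersection of finitely many closed half-spaces.
\end{definition}

\begin{definition}
Let $\HH$ be a family of hyperplanes.
A function is \textbf{locally affine off $\HH$} if it is affine on some open ball around each point outside $\bigcup\HH$.
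A measure $\mu\in\M(\Sph^n\times\R)$ \textbf{charges} the hyperplane $\h_{\ba,b}$ if $|\mu|(\{\pm(\ba,b)\})>0$.
\end{definition}

\begin{remark}\label{walls}
A finitely (countably) piecewise linear function is locally affine off a finite (countable) family, namely the boundaries of the half-spaces that define its polyhedra.
Indeed, a point on none of these hyperplanes is interior to each of the polyhedra that contains it.
\end{remark}

\begin{remark}\label{basic}
Since $\sigma$ is $1$-Lipschitz, $f_\mu$ is well defined and Lipschitz, with $f_\mu(\bm{0})=0$.
Since $\ba\cdot\bx=\sigma(\ba\cdot\bx)-\sigma(-\ba\cdot\bx)$, every linear function is a combination of two neurons with $b=0$.
\end{remark}

\section{Crossing a Hyperplane Without a Corner}
Almost every line in a given transverse direction crosses an uncharged hyperplane without meeting a corner of $f_\mu$ there.

\begin{lemma}\label{crossing}
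Suppose $\mu\in\M(\Sph^n\times\R)$ does not charge the hyperplane $\h$, and $\bv$ is transverse to $\h$.
Let $\pi(\bx)$ be the point where the line $\bx+\R\bv$ meets $\h$.
Then $D_{\bv}f_\mu(\pi(\bx))$ exists for almost every $\bx\in\R^{n+1}$.
\end{lemma}

\begin{proof}
The map $\pi$ is affine with image $\h$.
If $\h_{\ba,b}\neq\h$, then the affine function $\bx\mapsto\ba\cdot\pi(\bx)-b$ is not identically zero, so its zero set is Lebesgue null.
By hypothesis, this applies to $|\mu|$-almost every $(\ba,b)$.
Tonelli's theorem gives
\[
    \int|\mu|\big(\{(\ba,b)\mid\ba\cdot\pi(\bx)=b\}\big)\dif\lambda(\bx)
    =\int\lambda\big(\{\bx\mid\ba\cdot\pi(\bx)=b\}\big)\dif|\mu|(\ba,b)=0.
\]
Hence, for almost every $\bx$, the point $\bp=\pi(\bx)$ satisfies $\ba\cdot\bp\neq b$ for $|\mu|$-almost every $(\ba,b)$.
For such $\bp$, consider
\[
    \frac{f_\mu(\bp+t\bv)-f_\mu(\bp)}{t}
    =\int\frac{\sigma(\ba\cdot\bp-b+t\,\ba\cdot\bv)-\sigma(\ba\cdot\bp-b)}{t}\dif\mu(\ba,b).
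\]
The integrand is bounded in absolute value by $\|\bv\|$, and it has a two-sided limit as $t\to0$ whenever $\ba\cdot\bp\neq b$.
By dominated convergence, the left side has a limit as well.
\end{proof}

\section{Proof of Main Theorem}
A differentiable function on $\R$ with finitely many affine pieces is affine.
To allow countably many pieces in the same proof, we use Darboux's theorem \cite[Theorem 5.12]{Rudin}: if $F$ is real and differentiable on an interval, then the range of $F'$ is an interval.

\begin{theorem}\label{linear}
Let $\mu\in\M(\Sph^n\times\R)$, and let $\HH$ be a finite or countable family of hyperplanes such that
\begin{enumerate}
    \item $\mu$ charges no member of $\HH$,
    \item $f_\mu$ is locally affine off $\HH$.
\end{enumerate}
Then $f_\mu$ is linear.
\end{theorem}

\begin{proof}
Almost every $\bv$ is transverse to all members of $\HH$.
Fix such a $\bv$.
For $\bx\in\R^{n+1}$, put $F(t)\coloneqq f_\mu(\bx+t\bv)$, and let $T$ be the countable set of times $t$ at which $\bx+t\bv$ lies on a member of $\HH$.

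Apply Lemma~\ref{crossing} to each member of $\HH$.
It shows that, for almost every $\bx$, the function $F$ is differentiable at every point of $T$.
Near any other point, $F$ is affine.
So $F$ is differentiable on $\R$, and the set $F'(\R)=F'(T\cup\Q)$ is countable.
By Darboux's theorem $F'$ is constant, which means
\begin{equation}\label{affine}
    f_\mu(\bx+t\bv)=(1-t)f_\mu(\bx)+tf_\mu(\bx+\bv)\qquad\text{for all }t\in\R.
\end{equation}
We have proved \eqref{affine} for a dense set of pairs $(\bx,\bv)$, so by continuity it holds for all pairs.
Thus $f_\mu$ is affine, and it vanishes at $\bm{0}$.
\end{proof}

The theorem of the introduction follows.

\begin{corollary}\label{main}
Let $\mu\in\M(\Sph^n\times\R)$ and $c_0\in\R$.
If $f=f_\mu+c_0$ is finitely piecewise linear, then $f$ can be written in the form \eqref{finite}.
\end{corollary}

\begin{proof}
By Remark~\ref{walls}, $f$ is locally affine off a finite family $\HH$.
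Let $A$ be the finite set of all $(\ba,b)$ with $\h_{\ba,b}\in\HH$, and let $\nu$ be the restriction of $\mu$ to the complement of $A$.
Then
\[
    f(\bx)=c_0+\sum_{(\ba,b)\in A}\mu(\{(\ba,b)\})\big(\sigma(\ba\cdot\bx-b)-\sigma(-b)\big)+f_\nu(\bx).
\]
Both $f$ and the finite sum are locally affine off $\HH$, and therefore so is $f_\nu$.
As $\nu$ charges no member of $\HH$, Theorem~\ref{linear} shows that $f_\nu$ is linear.
By Remark~\ref{basic}, it is a combination of two more neurons.
\end{proof}

\begin{remark}
The same proof works on a convex open set $U$.
If the second hypothesis of Theorem~\ref{linear} is assumed only at points of $U$, restrict $F$ to the interval $\{t\mid\bx+t\bv\in U\}$.
This gives \eqref{affine} for $\bx,\bx+\bv\in U$ and $t\in[0,1]$, so $f_\mu$ is affine on $U$.
Hence a finitely piecewise linear function that agrees on $U$ with a finite cost network agrees on $U$ with a finite width network.
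Here one could not hope to show that the remaining measure vanishes, because representing measures on a ball are far from unique \cite[Section 5]{DM}.
\end{remark}

\section{Countably Many Pieces}\label{countableSection}
Let $\mathcal{S}^n$ be the half sphere of \cite{McCarty}, which consists of the unit vectors whose last non-zero coordinate is positive.
We regard a measure on $\mathcal{S}^n\times\R$ as a measure on $\Sph^n\times\R$.

McCarty's theorem on atomless measures concludes that the measure itself is zero.
To reach this from Theorem~\ref{linear}, we need the uniqueness of the representing measure, which is due to Ongie et al.\ \cite[Lemma 1]{Ongie}.
For completeness we prove it, using the device of Cram\'er and Wold \cite{CW} in the way McCarty does.
We take as known that a finite signed measure on Euclidean space is zero if its Fourier transform is zero.

\begin{lemma}\label{unique}
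If $\mu\in\M(\mathcal{S}^n\times\R)$ and $f_\mu$ is linear, then $\mu=0$.
\end{lemma}

\begin{proof}
Fix a standard basis vector $\be$ of $\R^{n+1}$, and let $Q\coloneqq\{(\ba,b)\in\mathcal{S}^n\times\R\mid\ba\cdot\be\neq0\}$.
These $n+1$ sets cover $\mathcal{S}^n\times\R$, so it is enough to prove $|\mu|(Q)=0$.
Define $\Phi:Q\to\R^{n+2}$ and $\kappa\in\M(\R^{n+2})$ by
\[
    \Phi(\ba,b)\coloneqq\frac{(\ba,b)}{\ba\cdot\be},\qquad
    \kappa(B)\coloneqq\int_{\Phi^{-1}[B]}|\ba\cdot\be|\dif\mu(\ba,b).
\]

Fix $\bx$ and put $F(t)\coloneqq f_\mu(\bx+t\be)$.
The function $t\mapsto\sigma(\ba\cdot(\bx+t\be)-b)$ is constant if $\ba\cdot\be=0$.
Otherwise its right derivative is a right-continuous step function with a single jump, of size $|\ba\cdot\be|$, at $t=\Phi(\ba,b)\cdot(-\bx,1)$.
By dominated convergence, for all $s<t$,
\[
    0=F'(t)-F'(s)=\kappa\big(\{\bz\mid s<\bz\cdot(-\bx,1)\leq t\}\big).
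\]
So the pushforward of $\kappa$ under $\bz\mapsto\bz\cdot(-\bx,1)$ is zero, and the Fourier transform of $\kappa$ vanishes at every multiple of $(-\bx,1)$.
As $\bx$ varies, these multiples are dense in $\R^{n+2}$.
The Fourier transform is continuous, so $\kappa=0$.

Because $Q$ and $-Q$ are disjoint, every Borel set $E\subseteq Q$ equals $\Phi^{-1}[B]$ for the Borel set
\[
    B=\big\{(\by,r)\in\R^{n+1}\times\R\;\big|\;\by\neq\bm{0},\ (\by,r)/\|\by\|\in E\cup(-E)\big\}.
\]
Hence $\int_E|\ba\cdot\be|\dif\mu=0$ for all such $E$.
Since $|\ba\cdot\be|>0$ on $Q$, this gives $|\mu|(Q)=0$.
\end{proof}

\begin{corollary}[McCarty, \cite{McCarty}]
If $\mu\in\M(\mathcal{S}^n\times\R)$ is atomless and $f_\mu$ is countably piecewise linear, then $\mu=0$.
\end{corollary}

\begin{proof}
An atomless measure charges no hyperplane.
By Remark~\ref{walls} and Theorem~\ref{linear}, $f_\mu$ is linear, so Lemma~\ref{unique} applies.
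\end{proof}

Finally, we treat the countable version of Corollary~\ref{main}.
Its proof does not use Lemma~\ref{unique}.

\begin{corollary}\label{countable}
Let $\mu\in\M(\Sph^n\times\R)$ and $c_0\in\R$.
If $f=f_\mu+c_0$ is countably piecewise linear, then
\[
    f(\bx)=c_0+\sum_{i\geq1}c_i\,\sigma(\ba_i\cdot\bx-b_i),
\]
where the sum is finite or countable, $\ba_i\in\Sph^n$, $b_i\geq0$, and $\sum_i|c_i|<\infty$.
\end{corollary}

\begin{proof}
The set $P\coloneqq(\Sph^n\times(0,\infty))\cup(\mathcal{S}^n\times\{0\})$ contains exactly one parameter of each hyperplane.
Push $\mu$ forward under the map that fixes $P$ and negates every other parameter.
The integrands of \eqref{infinite} at $(\ba,b)$ and $(-\ba,-b)$ differ by $\ba\cdot\bx$, so this changes $f_\mu$ by a linear function.
By Remark~\ref{basic}, we may therefore assume that $\mu$ is concentrated on $P$.

Write $\mu=\nu+\sum_{i\geq1}c_i\delta_{(\ba_i,b_i)}$, where $\nu$ is atomless, the points $(\ba_i,b_i)\in P$ are distinct, and the $c_i$ are non-zero and absolutely summable.
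As $\sigma(-b_i)=0$,
\[
    f_\mu(\bx)=f_\nu(\bx)+\sum_{i\geq1}c_i\,\sigma(\ba_i\cdot\bx-b_i).
\]
It remains to show that $f_\nu$ is linear.

Let $B$ be an open ball on which $f_\mu$ is affine, and suppose that some $\h=\h_{\ba_i,b_i}$ meets $B$.
The measure $\mu'\coloneqq\mu-c_i\delta_{(\ba_i,b_i)}$ does not charge $\h$.
Apply Lemma~\ref{crossing} to $\mu'$ with $\bv=\ba_i$.
Since $\pi^{-1}[B]$ is open and non-empty, $D_{\bv}f_{\mu'}(\bp)$ exists at some $\bp\in B\cap\h$.
So does $D_{\bv}f_\mu(\bp)$.
This is impossible, because $(f_\mu-f_{\mu'})(\bp+t\bv)=c_i\sigma(t)$.

Thus every term of the series is affine on $B$, and so is $f_\nu$.
By Remark~\ref{walls}, $f_\nu$ is locally affine off a countable family, and Theorem~\ref{linear} shows that it is linear.
\end{proof}

\begin{remark}
The corresponding statement in \cite{McCarty} assumes that the polyhedra have non-empty interior, which we do not need.
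It also places the $\ba_i$ in $\mathcal{S}^n$, although its proof uses a pair of opposite neurons for the linear part.
The full sphere is necessary.
On $\R$, an everywhere absolutely convergent sum $\sum_ic_i\sigma(x-b_i)$ tends to $0$ as $x\to-\infty$, so it cannot differ from $\sigma(-x)$ by a constant.
\end{remark}

\end{document}
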